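# The Computational Limits of Certifying Neural Controlled Differential Equations Under Sparse Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsely observed driver determines the output of a neural controlled differential equation only up to an interval. With $N$ observation intervals, the worst-case radius of this interval has order $N^{-r}$, where $r=1$ under bounded speed and $r=2$ under bounded speed and acceleration. We determine how accurately its endpoints can be computed. The limit of efficient computation is the square of the radius. For analytic models with $d\ge2$ input channels and any hidden dimension, error $\eta N^{-2r}$ is attainable in polynomial time for every fixed $\eta>0$. For every $\gamma>2r$, error $N^{-\gamma}$ has complexity $\exp\exp\Theta(\sqrt{\ln N})$. The lower bound assumes the Exponential Time Hypothesis and holds already for linear models. Under bounded speed and for $2<\gamma\le4$, the bounds match in the leading constant, and the complexity is
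$$\exp\exp\Big((1+o(1))\sqrt{(\gamma-2)\ln d\,\ln N}\Big).$$
Under the same hypothesis, certification beyond the threshold is therefore neither solvable in quasi-polynomial time nor NP-hard.

## 1. Introduction

A neural controlled differential equation (Neural CDE) reads a time series through a continuous path drawn between the measurements (Kidger et al., 2020). Many paths fit the same measurements, and they produce different outputs. Under a regularity bound, these outputs fill an interval. Certifying a prediction means locating the endpoints of that interval.

Gusev et al. (2026) determined its size for planar drivers. The minimax radius of a nondegenerate model is $\Theta(N^{-1})$ under bounded speed and $\Theta(N^{-2})$ when acceleration is also bounded. For bounded speed they gave a formula, built from signed areas and Lie brackets, that locates the endpoints within $O(N^{-2})$. For bounded acceleration they gave an outer bound whose remainder can be as large as the radius itself.

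This leaves open how accurate an efficient certificate can be. For a known driver, iterated brackets give numerical methods of every order, and one might expect a similar hierarchy of certificates. However, the unobserved pieces of the driver interact, so a more accurate certificate must optimize over them jointly.

We show that the hierarchy stops at a definite order, and we determine the cost of going further. The results are as follows.

- **Certification up to the squared radius.** For analytic models in any fixed input dimension, a deterministic polynomial-time algorithm attains error $\eta N^{-2}$ under bounded speed and $\eta N^{-4}$ under bounded acceleration, for any fixed $\eta>0$. It accesses the model only through forward solves.

- **An exact threshold.** Under the Exponential Time Hypothesis (ETH), neither exponent can be improved in polynomial time, even for linear CDEs with coefficients of norm at most one.

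- **Complexity beyond the threshold.** Every higher order has complexity $\exp\exp\Theta(\sqrt{\ln N})$ under ETH. For bounded speed and orders in $(2,4]$, we find the leading constant in every input dimension.

- **The role of analyticity.** If only finitely many derivatives of the model are bounded, every order above two is NP-hard under bounded speed. The certificate of Gusev et al. thus has the best possible polynomial order in its own setting, unless $\mathrm P=\mathrm{NP}$.

## 2. Related Work

**Neural CDEs and partial identification.** The closest work is Gusev et al. (2026), whose identified sets and regularity classes we use. Their lower bounds limit what the observations reveal. Ours limit what can be computed once the observations are given. The first-order formula (C.3) below is a signature form of their expansion in transported brackets.

**Verification and control.** Neural network verification is NP-hard (Katz et al., 2017), as is controllability for classes of bilinear systems (Sontag, 1988). Bournez et al. (2026) obtain hardness for Neural ODEs, with integration time playing the role of machine time. Here the horizon and all coefficient norms stay bounded, and only an additive approximation is requested. ETH is known to give tight quasi-polynomial bounds for some approximation problems, such as free games (Aaronson et al., 2014). The complexity found here is much larger than quasi-polynomial, yet still $\exp(N^{o(1)})$.

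**Signature summaries.** Our analysis rests on signatures and their expansion of controlled flows (Chen, 1957; Fliess, 1981). Signatures on windows of several lengths are established features for time series (Morrill et al., 2020; Oury et al., 2026), and Ferrucci et al. (2026) study concise representations of a path. We use a multiscale summary as the state of an optimization algorithm. The error of that algorithm is the square of the error of the summary.

**Algorithmic ideas.** Trimming a dynamic program to one candidate per cell goes back to Ibarra and Kim (1975). Keeping an optimal partial solution for each element of a net of boundary data is used by Landau et al. (2015) for spin chains. The determinant search in Lemma C.2 is a block variant of the construction of barycentric spanners (Awerbuch and Kleinberg, 2008).

## 3. Problem Formulation

**Controlled dynamics.** Fix $d\ge2$. A driver $X:[0,1]\to\mathbb R^d$ determines
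$$dZ_t=\sum_{j=1}^dV_j(Z_t)\,dX_t^j,\qquad Z_0=z_0\in\mathbb R^m,\qquad F(X)=g(Z_1).$$
For $K\ge1$, a model belongs to $\mathcal A_K$ if $V_1,\dots,V_d,g$ extend holomorphically to $\{z\in\mathbb C^m:|\operatorname{Im}z|<1/K\}$ and satisfy there
$$\|DV_j\|\le K,\qquad \|Dg\|\le K,\qquad |V_j(z_0)|\le K.$$
Norms are Euclidean, and the hidden dimension $m$ is unrestricted. The class includes tanh networks with suitably bounded depth and weights.

It also includes every *unit linear model*. This is a model with $V_j(z)=A_jz$ and $g(z)=\langle w,z\rangle$, rational entries, and $\|A_j\|,|w|,|z_0|\le1$.

**Observations and identified intervals.** For $N\ge2$, an *$N$-record* $S=\{(t_i,x_i)\}$ consists of rational observations at times that include $0$ and $1$. We require $x_0=0$ and all gaps to lie between $N^{-2}$ and $N^{-1}$.

Let $\mathcal X_1(S)$ be the set of interpolating paths with $|\dot X|\le1$. Let $\mathcal X_2(S)$ be the subset in $W^{2,\infty}$ with $|\ddot X|\le1$. We call these paths *completions*. A record is *admissible* for $r=1$ if it has a completion. It is admissible for $r=2$ if some completion has speed and acceleration at most $1-1/N$.

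The set $\mathcal X_r(S)$ is convex and uniformly compact, and $F$ is continuous on it by Lemma A.2. Hence
$$F(\mathcal X_r(S))=[y_-,y_+].$$
*Certification with error $\varepsilon$* means computing both endpoints within $\varepsilon$. Replacing $g$ by $-g$ reduces this to computing $y_+$.

**Cost.** Upper bounds count bit operations and calls to a solver that evaluates $F$ on a rational piecewise-quadratic path. We suppress the polynomial cost of reading the record. The paths have $(N/\varepsilon)^{O(1)}$ pieces, and the requested tolerances are at least $(\varepsilon/N)^{O(1)}$. For explicit linear or tanh models, Euler's method therefore implements each call in time polynomial in $N/\varepsilon$ and the model size.

Lower bounds concern deterministic running time on explicit inputs of size $N^{O(1)}$. ETH states that, for some $a>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{an})$ (Impagliazzo and Paturi, 2001). We use its standard consequence that **Max-Cut on $n$-vertex graphs has no $2^{o(n)}$-time algorithm**. This follows from sparsification (Impagliazzo et al., 2001) and the linear-size reduction through not-all-equal satisfiability (Papadimitriou, 1994). Accuracy exponents $\gamma$ are fixed rational numbers.

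## 4. Certification Algorithms

**Theorem 4.1 (Certification at every accuracy).** *Fix $d\ge2$ and $K\ge1$. There are a constant $C=C(d,K)$ and a deterministic algorithm with the following property. Given $r\in\{1,2\}$, an admissible $N$-record, a model in $\mathcal A_K$, and $\eta\in(0,1]$, it certifies with error $\eta N^{-2r}$ at cost at most*
$$(N/\eta)^{\,C(1+\lambda)^2\exp\sqrt{\lambda\ln d}},\qquad \lambda=\ln(1/\eta).$$
*In particular, the cost is polynomial in $N$ for fixed $\eta$. For $\gamma>2r$, error $N^{-\gamma}$ is attained at cost at most*
$$\exp\exp\Big((1+o(1))\sqrt{(\gamma-2r)\ln d\,\ln N}\Big).$$

All completions lie in a tube of width $\Delta=O(N^{-r})$. We assign to each piece of a path a *fingerprint* of about $d^k$ numbers, using deep signatures on long windows and shallow signatures on short ones. Exchanging two pieces with the same fingerprint changes the flow by at most $\Delta\rho_k$, where $\rho_k\approx d^{-k^2/2}$.

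Searching over fingerprints would leave an error of that size. However, two exchanges on disjoint intervals interact only at order $(\Delta\rho_k)^2$. A dynamic program can therefore compare pieces in an approximate context and lose only the squared error. The complete proof is in Appendix B.

## 5. Computational Limits of Certification

### 5.1 Limits for analytic models

**Theorem 5.1 (Bounded-speed computational limit).** *Assume ETH. Let $r=1$, $d\ge2$, $2<\gamma\le4$, and $\zeta\in(0,1)$. No algorithm certifies with error $N^{-\gamma}$ in time*
$$\exp\exp\Big((1-\zeta)\sqrt{(\gamma-2)\ln d\,\ln N}\Big).$$
*This holds for uniform observation grids and unit linear models of hidden dimension $N^{o(1)}$.*

**Theorem 5.2 (Bounded-acceleration computational limit).** *Assume ETH. Let $r=2$, $d\ge2$, and $\gamma>4$. There is $c_\gamma>0$ such that no algorithm certifies with error $N^{-\gamma}$ in time $\exp\exp(c_\gamma\sqrt{\ln N})$. This holds for unit linear models and uniform records that have a completion with speed and acceleration at most $1/2$.*

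In both constructions the observed path tours a tree and lingers at $n$ sites. The unobserved area at each site acts as one variable of a Max-Cut instance. A linear functional of the signature, at depth about $\log_dn$, reads that variable while nearly ignoring the others.

Under bounded speed, normalizing this functional attenuates the signal by the factor $\rho_k$ from the algorithm, to leading order in the exponent. The cut objective is quadratic, so the two bounds meet. The proofs are in Appendix C.

**Corollary 5.3 (Threshold and intermediate complexity).** *Assume ETH. For unit linear models and $r\in\{1,2\}$, certification with error $N^{-\gamma}$ is possible in polynomial time if and only if $\gamma\le2r$. For $\gamma>2r$, its complexity is $\exp\exp\Theta(\sqrt{\ln N})$, up to a polynomial factor in the input size. It is then neither solvable in quasi-polynomial time nor NP-hard.*

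*Proof.* Combine Theorems 4.1, 5.1 and 5.2. For $r=1$ and $\gamma>4$, use the lower bound at $\gamma=4$. An input of size $s$ has $N\le s$ and is solved in time $\exp(s^{o(1)})$. A polynomial-time reduction from 3-SAT would therefore contradict ETH. ∎

### 5.2 Finitely smooth models

**Proposition 5.4 (NP-hardness under finite smoothness).** *Fix an integer $s\ge4$ and $\gamma>2$. For planar bounded-speed drivers on uniform grids, certification with error $N^{-\gamma}$ is NP-hard. This holds for explicit models whose fields and readout have $C_b^s$ norms bounded in terms of $s$ alone.*

These models satisfy the assumptions under which Gusev et al. (2026) obtain error $O(N^{-2})$. The proof is in Appendix D.

## 6. Discussion and Limitations

The lower bounds are conditional and worst-case. In the hard instances, the first variation of the output vanishes along the reference path. They do not rule out faster certification under a quantitative nondegeneracy assumption. The bounded-speed instances also contain gaps traversed at full speed, on which the completion is unique.

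The threshold and the scale $\exp\exp\Theta(\sqrt{\ln N})$ are established for both regularity classes and all $d\ge2$. The leading constant is established only for bounded speed with $2<\gamma\le4$. We do not know it for larger $\gamma$ or for bounded acceleration.

The polynomial in Theorem 4.1 has large degree, which depends on $d$, $K$ and $\eta$. A practical certificate of order four under bounded acceleration remains to be designed.

## 7. Conclusion

Sparse observations leave an ambiguity of order $N^{-r}$ in the output of a Neural CDE. For analytic models, its endpoints can be computed efficiently to order $N^{-2r}$ and, under ETH, to no higher order. Beyond that point, interactions between unobserved areas encode combinatorial optimization. The number of areas that an analytic model can distinguish determines the cost.

## References

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. *CCC*, 2014.

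Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.

Bournez, O., Cohen, J., and Wurm, A. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

Chen, K.-T. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* 65, 1957.

Ferrucci, E., Perrée, O., and Lyons, T. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281, 2026.

Fliess, M. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France* 109, 1981.

Garey, M., Johnson, D., and Stockmeyer, L. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.

Gusev, R., Romanenkova, E., and Zaytsev, A. The information limits of neural controlled differential equations under sparse observations. arXiv:2611.03887, 2026.

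Ibarra, O. and Kim, C. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22, 1975.

Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

Katz, G., Barrett, C., Dill, D., Julian, K., and Kochenderfer, M. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

Kidger, P., Morrill, J., Foster, J., and Lyons, T. Neural controlled differential equations for irregular time series. *NeurIPS*, 2020.

Landau, Z., Vazirani, U., and Vidick, T. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. *Nature Physics* 11, 2015.

Morrill, J., Fermanian, A., Kidger, P., and Lyons, T. A generalised signature method for multivariate time series feature extraction. arXiv:2006.00873, 2020.

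Oury, F., Calvo Peiro, N., and Tanaka, R. J. LogSig-SSM: Time-series modelling with multi-scale log-signature compression for state-space models. arXiv:2610.05051, 2026.

Papadimitriou, C. *Computational Complexity*. Addison-Wesley, 1994.

Reutenauer, C. *Free Lie Algebras*. Oxford University Press, 1993.

Sontag, E. Controllability is harder to decide than accessibility. *SIAM J. Control Optim.* 26, 1988.

## Appendix A. Mathematical Preliminaries

Constants depend only on $d$ and $K$, and also on $\gamma$ in the lower bounds. They never depend on the hidden dimension. All paths have speed at most $2$, so their $\ell^1$ speed is at most $c:=2d$.

### A.1 Stability of signatures

Write $\operatorname{Sig}(X_I)$ for the tensor series of iterated integrals of $X$ on $I$. Chen's identity states that signatures multiply under concatenation. For a series $D$, let $|D_q|_1$ be the sum of the absolute values of its coefficients at level $q$, and put
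$$\|D\|_\ell=\sup_{q\ge0}q!\,\ell^{-q}|D_q|_1 .$$
The binomial theorem and the volume of a simplex give
$$\|DE\|_{\ell+\ell'}\le\|D\|_\ell\|E\|_{\ell'},\qquad \|\operatorname{Sig}(X_I)\|_{c|I|}\le1.\tag{A.1}$$

**Lemma A.1.** *Suppose $|X-Y|\le\Delta$ on $I=[a,b]$, and let $D_I=\operatorname{Sig}(Y_I)-\operatorname{Sig}(X_I)$. Then*
$$q!\,|D_{I,q}|_1\le2q^2c\Delta\,(c|I|)^{q-1}\qquad(q\ge1).$$
*In particular, $\|D_I\|_{2c|I|}\le3\Delta/|I|$.*

*Proof.* Let $y=Y-X-(Y_a-X_a)$, so that $|y|_1\le c\Delta$. Put $X^s=X+sy$ and $G^s_{t,t'}=\operatorname{Sig}(X^s_{[t,t']})$. Variation of constants gives $\partial_sG^s_{a,b}=\int G^s_{a,t}\,dy_t\,G^s_{t,b}$. Integration by parts then yields
$$\partial_sG^s_{a,b}=G^s_{a,b}\,y_b+\int_a^bG^s_{a,t}\,[y_t,dX^s_t]\,G^s_{t,b}.\tag{A.2}$$
With $\ell=c|I|$, level $q$ of the right side has norm at most $c\Delta\ell^{q-1}(q+2q(q-1))/q!$, by (A.1). Integrating over $s\in[0,1]$ proves the first claim. The second follows from $2q^2\le3\cdot2^q$. ∎

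### A.2 From signatures to flows

Translate the state so that $z_0=0$. Put $\Lambda=cK$ and
$$U_t=\{z\in\mathbb C^m:\ 1+|z|<3e^{\Lambda t},\ |\operatorname{Im}z|<e^{\Lambda(t-1)}/(2K)\}.$$
On their domain, the fields satisfy $|V_j(z)|\le K(1+|z|)$ and $|\operatorname{Im}V_j(z)|\le K|\operatorname{Im}z|$. By Grönwall's inequality, the flow $\Phi^X_{[a,b]}$ maps $U_a$ holomorphically into $U_b$ and is $e^\Lambda$-Lipschitz.

States reached from $z_0$ at time $t$ lie in the real ball $\{1+|z|\le e^{\Lambda t}\}$. The complex neighborhood of this ball of radius $\varrho=e^{-\Lambda}/(2K)$ is contained in $U_t$.

**Lemma A.2.** *There is a constant $C_0\ge1$ with the following property. If $J=[a,b]$ is partitioned into windows $I$ with $C_0c|I|\le1/2$, then*
$$\sup_{U_a}|\Phi_J^X-\Phi_J^Y|\le e^\Lambda\sum_I\sum_{q\ge1}q!\,C_0^q\,|D_{I,q}|_1.$$
*Consequently, $|F(X)-F(Y)|\le C\|X-Y\|_\infty$.*

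*Proof.* Regard the fields as differential operators. They are bounded by a constant $K'$ on every ball of radius $1/(2K)$ centered in $U_1$. Apply Cauchy's estimate repeatedly, reducing the radius by $1/(2Kq)$ each time. On $U_1$ this gives
$$|V_{j_1}\cdots V_{j_q}\mathrm{id}|\le K'(2KK'q)^{q-1}\le q!\,C_0^q.$$
Iterating the integral equation on $I$ expands the flow in signature coordinates with these coefficients. The remainder of order $q$ is at most $(C_0c|I|)^q$, so the expansion converges.

Subtracting the expansions for $X$ and $Y$ gives the bound on one window. Telescoping over the windows gives it on $J$. For the last assertion, use a bounded number of windows and Lemma A.1. ∎

## Appendix B. Proof of the Certification Theorem

Put $\varepsilon=\eta N^{-2r}$ and $\Delta=4N^{-r}$.

### B.1 A finite graph of completions

Choose a large integer $R$ and put $\kappa=2d/R$. A *walk* is a path $Y$ with $Y_0=0$ such that:

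- its derivative of order $r-1$ is continuous and piecewise linear on the grid $\{i/R\}$, with nodal values in $R^{-2}\mathbb Z^d$;
- its derivatives of orders $1,\dots,r$ are bounded by $1+\kappa$;
- $|Y_{t_i}-x_i|\le\kappa$ for every observation.

The *state* of a walk at a grid time is its position, together with its velocity if $r=2$. These positions lie in $\frac12R^{-3}\mathbb Z^d$, so there are $R^{O(1)}$ states.

Each constraint can be checked on a single grid step. Walks therefore correspond to routes through a layered graph of size $R^{O(1)}$. We delete the states and edges that belong to no walk. A *piece* is the restriction of a walk to an interval with grid endpoints.

**Lemma B.1.** *One can take $R=(N/\varepsilon)^{O(1)}$ so that any two walks are uniformly within $\Delta$, and the maximum of $F$ over walks is within $\varepsilon/2$ of $y_+$.*

*Proof.* Given a completion, round its derivative of order $r-1$ at the grid times and interpolate linearly. The result defines a walk within distance $\kappa$ of the completion.

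Conversely, let $Y$ be a walk. Correct its errors at the observation times by adding, on each gap, a cubic with zero end slopes. This moves $Y$ by at most $\kappa$. The corrected path $Y'$ interpolates $S$, and its derivative bounds are at most $1+\kappa'$, where $\kappa'=13\kappa N^4$.

If $r=2$, mix $Y'$ with a completion whose bounds are $1-1/N$, giving the latter weight $N\kappa'$. The result is a completion within $O(N\kappa')$ of $Y$.

If $r=1$, consider a gap with chord velocity $v$. When $|v|\le1-\sqrt{\kappa'}$, mix $Y'$ with the chord, giving the chord weight $\sqrt{\kappa'}$. Otherwise, the mean of $|\dot Y'-v|^2$ on the gap is at most
$$(1+\kappa')^2-|v|^2\le5\sqrt{\kappa'},$$
and we replace $Y'$ by the chord. The resulting completion is within $O(\kappa'^{1/4})$ of $Y$.

A polynomial choice of $R$ thus makes the Hausdorff distance between walks and completions at most $\min(N^{-r},\varepsilon/C)$. Every completion is within $N^{-r}$ of the polygon through the observations. Both claims follow, the second by Lemma A.2. ∎

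### B.2 Multiscale fingerprints

Fix an integer $k\ge2$, and set
$$\theta=kdc,\qquad B=\lceil2C_0\theta\rceil,\qquad\tau=\Delta d^{-k^2}R^{-2}.$$
For a grid interval $J$ and $0\le j\le k$, let $\mathcal P_j$ be its partition into $Bd^{k-j}$ equal windows. The *fingerprint* of a piece $X$ on $J$ consists of its two boundary states and the integers
$$\left\lfloor\frac{\operatorname{Sig}^w(X_I)}{\tau|I|^{|w|}}\right\rfloor,\qquad I\in\mathcal P_j,\quad1\le|w|\le j\le k.$$
Here $w$ ranges over words in $d$ letters.

There are $O(k^2d^k)$ such integers, each of size $O(1/\tau)$. The number of possible fingerprints on $J$ is therefore at most
$$(NR)^{O(k^4d^k)}.\tag{B.1}$$
Pieces are rational and piecewise polynomial, so a fingerprint can be computed exactly in time polynomial in $N$, $R$ and $d^k$.

**Lemma B.2.** *If two pieces $X,Y$ on $J=[a,b]$ have the same fingerprint, then*
$$\sup_{U_a}|\Phi_J^X-\Phi_J^Y|\le\Delta\rho_k|J|^2,\qquad \rho_k=C^kd^{-k^2/2}.$$

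*Proof.* Put $E_j=\max_{I\in\mathcal P_j}\|D_I\|_{\theta|I|}$. Lemma A.1 gives $E_0\le3\Delta Bd^k/|J|$.

Let $j\ge1$ and $I\in\mathcal P_j$. At levels $q\le j$, equality of the fingerprints gives
$$\frac{q!\,|D_{I,q}|_1}{(\theta|I|)^q}\le\frac{q!\,d^q\tau}{\theta^q}\le\tau.\tag{B.2}$$
For the higher levels, split $I$ into its $d$ windows from $\mathcal P_{j-1}$. By Chen's identity, $D_I$ is a sum of $d$ products. Each product contains one signature difference and $d-1$ signatures. Hence (A.1) gives
$$\|D_I\|_{\theta|I|(1+1/k)/d}\le dE_{j-1}.$$
For $q\ge j+1$, the left side of (B.2) is consequently at most
$$dE_{j-1}\Big(\frac{1+1/k}{d}\Big)^{j+1}\le4d^{-j}E_{j-1}.$$
Thus $E_j\le\max(\tau,4d^{-j}E_{j-1})$, and
$$E_k\le4^k\max\big(\tau,\ d^{-k(k+1)/2}E_0\big).$$

Apply Lemma A.2 to $\mathcal P_k$, whose windows satisfy $C_0\theta|I|\le|J|/2$. Use (B.2) for $q\le2$ and the bound on $E_k$ for $q\ge3$. The flows differ by at most $e^\Lambda B(\tau+E_k|J|^3)$. Since $|J|\ge1/R$, we have $\tau\le\Delta d^{-k^2}|J|^2$, and the claim follows. ∎

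### B.3 Interaction between two exchanges

An *exchange* on $J$ replaces the piece of a walk on $J$ by another piece with the same fingerprint. The result is again a walk.

**Lemma B.3.** *Let $J_1,J_2$ have disjoint interiors, and choose an exchange on each. Let $X^{00},X^{10},X^{01},X^{11}$ be the walks obtained by making neither exchange, only the first, only the second, and both. Then*
$$|F(X^{11})-F(X^{10})-F(X^{01})+F(X^{00})|\le\mu|J_1|^2|J_2|^2,\qquad\mu=C(\Delta\rho_k)^2.$$

*Proof.* By symmetry, assume that $J_1$ precedes $J_2=[a,b]$. Let $z,z'$ be the hidden states at time $a$ without and with the first exchange. Lemma B.2 gives $|z-z'|\le e^\Lambda\Delta\rho_k|J_1|^2$.

On $U_a$, define
$$\Psi=g\circ\Phi^{X^{01}}_{[a,1]}-g\circ\Phi^{X^{00}}_{[a,1]}.$$
This function is holomorphic, and Lemma B.2 bounds it by $Ke^\Lambda\Delta\rho_k|J_2|^2$. The expression to be estimated is $\Psi(z')-\Psi(z)$. The $\varrho$-neighborhood of the segment $[z,z']$ lies in $U_a$. Cauchy's estimate therefore bounds $\|D\Psi\|$ on that segment by $\varrho^{-1}\sup|\Psi|$, which proves the lemma. ∎

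### B.4 The dynamic program

Bisect each grid interval of at least two steps as evenly as the grid permits, and continue recursively. The squared lengths of the two children sum to at most $5/9$ of the squared length of their parent. Thus
$$\sum_{J'\text{ in the bisection tree of }J}|J'|^2\le\tfrac94|J|^2.\tag{B.3}$$

**First pass.** For every grid interval $J$, construct a list $\mathcal N(J)$. On a single step, list all pieces. On a longer interval, form all concatenations from the lists of its children whose boundary states match, and keep one concatenation for each fingerprint that occurs.

By induction, every piece on $J$ can be turned into a member of $\mathcal N(J)$ using at most one exchange per interval in the bisection tree of $J$.

A *context* for $J=[a,b]$ is a pair from $\mathcal N([0,a])\times\mathcal N([b,1])$. An empty interval contributes an empty piece.

**Second pass.** For each $J$ in the bisection tree of $[0,1]$, construct a list $\mathcal O(J)$. On a single step, again list all pieces. On a longer interval, the *candidates* are the matching concatenations from the lists $\mathcal O$ of its children.

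For each fingerprint and each context with matching boundary states, insert every candidate with that fingerprint into the context. Evaluate $F$ within a tolerance $\xi$, and keep one candidate with the largest computed value. At the end, return the largest computed value over $\mathcal O([0,1])$.

*Proof of Theorem 4.1.* Start with a walk maximizing $F$. We modify it along the bisection tree, treating children before their parent. After $J$ is treated, the current piece on $J$ will belong to $\mathcal O(J)$.

When $J$ is reached, the current piece $Y$ is a candidate. By (B.3), exchanges outside $J$ turn the rest of the walk into a context, and the squared lengths of their intervals sum to at most $9/4$. Let $Y'$ be the candidate kept for this context and the fingerprint of $Y$. In this context, replacing $Y$ by $Y'$ lowers $F$ by at most $2\xi$.

Undo the outside exchanges one at a time, applying Lemma B.3 to each. In the current walk, replacing $Y$ by $Y'$ then lowers $F$ by at most
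$$2\xi+\tfrac94\mu|J|^2.$$
Make this replacement and continue. By (B.3), the final walk belongs to $\mathcal O([0,1])$ and loses at most $2R\xi+6\mu$.

The returned number is therefore within $(2R+1)\xi+6\mu$ of the maximum over walks. Take $\xi=\varepsilon/(12R)$. Since
$$\mu\le N^{-2r}C^kd^{-k^2},$$
a choice $k=\sqrt{\lambda/\ln d}+O(1)$ gives $6\mu\le\varepsilon/4$. Lemma B.1 now bounds the total error by $\varepsilon$.

The work is polynomial in $R$ and in the bound (B.1). For this choice of $k$,
$$k^4d^k\le C(1+\lambda)^2\exp\sqrt{\lambda\ln d},$$
which proves the cost bound. Setting $\eta=N^{2r-\gamma}$ gives the last assertion. ∎

## Appendix C. Proofs of the Analytic Lower Bounds

Let a graph with $n$ vertices and at least one edge be given, with $n$ large. Put $d_2=\binom d2$.

Let $\mathfrak L_q$ be the space of homogeneous Lie polynomials of degree $q$ in $e_1,\dots,e_d$. Tensors carry the inner product in which words are orthonormal. We use two classical facts (Reutenauer, 1993).

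- Witt's formula implies $d^q/(2q)\le\dim\mathfrak L_q\le d^q$ for $q\ge4$.
- The Dynkin–Specht–Wever identity states that $qP=\sum_wP_w[w]$ for $P=\sum_wP_ww\in\mathfrak L_q$. Here $[w]$ is the right-nested bracket of the letters of $w$.

Choose the least $b\ge2$ such that $k=b^2$ satisfies $\dim\mathfrak L_{k+2}\ge d_2n$. Then
$$k\ln d=(1+o(1))\ln n.\tag{C.1}$$

### C.1 A tree with separated area directions

Fix positive rational lengths $h_1,\dots,h_b$. Put
$$H=\prod_{i=1}^bh_i^b,\qquad\nu=1+d+\dots+d^b\le2d^b.$$
The nodes of our tree are tuples $(w_1,\dots,w_b)$ of words of length at most $b$. The parent of a node is obtained by deleting the last letter of its last nonempty word. If this is the letter $a$ in $w_i$, the edge from the parent is traversed as the segment $h_ie_a$. There are at most $\nu^i$ edges with index $i$.

The path from the root to a node has signature
$$G=\prod_{i=1}^b\ \prod_{a\text{ in }w_i}\exp(h_ie_a),$$
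with both products taken in order. Let $v_{G,ij}\in\mathfrak L_{k+2}$ be the component of $G[e_i,e_j]G^{-1}$ at level $k+2$.

**Lemma C.1.** *Every $P\in\mathfrak L_{k+2}$ satisfies*
$$|P|_2\le e^{O(k)}H^{-1}\max_{G,\ i<j}|\langle P,v_{G,ij}\rangle|.$$

*Proof.* Take a word $a_1\cdots a_k$, divide it into $b$ blocks of length $b$, and let $h(l)$ be the length assigned to the block containing position $l$. The component at level $k+2$ of
$$\prod_{l=1}^k\big(\operatorname{Ad}_{\exp(h(l)e_{a_l})}-1\big)[e_i,e_j]$$
is $H[a_1\cdots a_kij]$. Expanding the product writes this component as a signed sum of $2^k$ vectors $v_{G,ij}$.

It follows that $|\langle P,[w]\rangle|\le2^kH^{-1}\max|\langle P,v_{G,ij}\rangle|$ for every word of length $k+2$. Finally,
$$(k+2)|P|_2^2=\sum_wP_w\langle P,[w]\rangle\le d^{(k+2)/2}|P|_2\max_w|\langle P,[w]\rangle|.\qquad∎$$

### C.2 Selecting sites

Let $\mathcal G$ be a set of $e^{O(k)}$ rational points of the tree that contains all nodes. We call its elements *sites*. For a site inside an edge, define $G$ and $v_{G,ij}$ in the same way. Put $\beta=n^{-4}$.

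**Lemma C.2.** *In time polynomial in $e^k$ and the bit length of the data, one can find distinct sites $G_1,\dots,G_n$ and rational $P_1,\dots,P_n\in\mathfrak L_{k+2}$ such that:*

1. *$\max_{i<j}|\langle P_u,v_{G_u,ij}\rangle|=1$, and the value $+1$ occurs;*
2. *$|\langle P_u,v_{G_{u'},ij}\rangle|\le\beta$ whenever $u'\ne u$;*
3. *$|\langle P_u,v_{G,ij}\rangle|\le e^{O(k)}$ for every $G\in\mathcal G$, uniformly in the lengths $h_i$.*

*Proof.* Work in a rational basis of $\mathfrak L_{k+2}$ and its dual basis. For $\mathcal U\subseteq\mathcal G$, let $\Sigma(\mathcal U)$ be the sum of $vv^\top$ over all vectors belonging to sites in $\mathcal U$. Lemma C.1 shows that $\Sigma(\mathcal G)$ is positive definite. Set
$$\Theta=(1+\beta^{-2})^{d_2},\qquad\iota=(4\Theta d_2|\mathcal G|)^{-1},\qquad M_{\mathcal U}=\iota\Sigma(\mathcal G)+\Sigma(\mathcal U).$$

Start with $\mathcal U=\varnothing$. Add a site whenever this multiplies $\det M_{\mathcal U}$ by at least $4\Theta$. Remove a site whenever this divides the determinant by at most $\Theta$. Each move at least doubles
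$$\det M_{\mathcal U}/(2\Theta)^{|\mathcal U|}.$$
Since $M_{\mathcal U}\preceq2\Sigma(\mathcal G)$, the process stops within $\dim\mathfrak L_{k+2}\cdot\log_2(2/\iota)$ moves.

At termination, the vectors belonging to $\mathcal U$ span $\mathfrak L_{k+2}$. Otherwise, take $P\ne0$ annihilating them, and choose $v$ among the vectors of all sites to maximize $|\langle P,v\rangle|$. Cauchy–Schwarz gives
$$v^\top M_{\mathcal U}^{-1}v\ge\frac{\langle P,v\rangle^2}{P^\top M_{\mathcal U}P}\ge4\Theta,$$
so the site of $v$ could still be added. Thus $|\mathcal U|\ge n$.

For $G_u\in\mathcal U$, put $M=M_{\mathcal U\setminus\{G_u\}}$. Among the vectors of $G_u$, choose $v$ maximizing $a=v^\top M^{-1}v$. The site cannot be removed, so Hadamard's inequality gives
$$\Theta<\det M_{\mathcal U}/\det M\le(1+a)^{d_2}.$$
Hence $a>\beta^{-2}$.

Define $P_u=M^{-1}v/a$. Property 1 follows from Cauchy–Schwarz and the choice of $v$. Moreover, $P_u^\top MP_u=1/a<\beta^2$. This gives property 2, and it gives property 3 with the bound $\iota^{-1/2}=e^{O(k)}$. Keep any $n$ of the sites. ∎

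Lemmas C.1 and C.2 provide an integer $\Pi$ with
$$|P_u|_2\le\Pi=e^{O(k)}/H.\tag{C.2}$$

### C.3 From hidden areas to cuts

Let $\bar X$ move along the tree, starting and ending at the root, and put $G_t=\operatorname{Sig}(\bar X_{[0,t]})$. Retraced segments cancel. Hence $G_t$ is the signature assigned to the current point of the tree, $\operatorname{Sig}(\bar X)=1$, and $\operatorname{Sig}(\bar X_{[t,1]})=G_t^{-1}$.

Suppose $X=\bar X+y$, where $y_0=y_1=0$ and $|y|\le\Delta$. By Lemma A.1, the partial signatures in (A.2) differ from $G_t$ and $G_t^{-1}$ by $O(\Delta)$ in total $\ell^1$ norm. Integrating (A.2) over $s$ gives, for $P\in\mathfrak L_{k+2}$,
$$\langle P,\operatorname{Sig}(X)\rangle=\sum_{i<j}\int_0^1\langle P,v_{G_t,ij}\rangle\,da_{ij}(t)+O(|P|_2\Delta^2),\tag{C.3}$$
where
$$da_{ij}=y^i\,d(\bar X+\tfrac12y)^j-y^j\,d(\bar X+\tfrac12y)^i.$$

Put $\varepsilon_0=1/(100n^2)$. We say that a record *carries a cube of size $\alpha$* if the numbers $\sigma_u(X)=\langle P_u,\operatorname{Sig}(X)\rangle/\alpha$ have two properties:

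- every completion satisfies $|\sigma_u(X)|\le1+\varepsilon_0$ for all $u$;
- for every $s\in\{-1,1\}^n$, some completion satisfies $|\sigma_u(X)-s_u|\le\varepsilon_0$ for all $u$.

**Lemma C.3.** *Suppose a record carries a cube of size $\alpha$. Then the maximum cut can be computed from two certifications with error at most $\alpha^2\Pi^{-2}e^{-Ck}$. Both use unit linear models of dimension $e^{O(k)}$. The value of $\alpha$ need not be known.*

*Proof.* In the tensor algebra truncated at level $k+2$, let $T_j$ be right multiplication by $e_j$. On the tensor square of this space, put
$$A_j=\tfrac12(T_j\otimes I+I\otimes T_j),\qquad z_0=1\otimes1,\qquad w=\frac1{2n^2\Pi^2}\sum_{\{u,v\}\in E}(P_u-P_v)^{\otimes2},$$
where $E$ is the edge set of the graph. This is a unit linear model. Its terminal state is the tensor square of the truncated signature of $X/2$. Therefore
$$F(X)=\frac{\alpha^2}{2\cdot4^{k+2}n^2\Pi^2}\sum_{\{u,v\}\in E}\big(\sigma_u(X)-\sigma_v(X)\big)^2.$$

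Let $\operatorname{cut}$ denote the size of a maximum cut. The sum is convex in $\sigma$, so its maximum over completions lies between $4(1-\varepsilon_0)^2\operatorname{cut}$ and $4(1+\varepsilon_0)^2\operatorname{cut}$.

Certify this model and the corresponding model for a graph with a single edge. Since $n=e^{O(k)}$, for large $C$ the ratio of the two computed upper endpoints equals $\operatorname{cut}$ up to relative error $7\varepsilon_0$. As $\operatorname{cut}\le n^2/2$, rounding recovers it. ∎

### C.4 Bounded speed

*Proof of Theorem 5.1.* Take $h_i=\nu^{-i}/(4b)$, and let $\mathcal G$ be the set of nodes. By (C.2),
$$\ln\Pi=b\sum_{i=1}^b\big(i\ln\nu+\ln(4b)\big)+O(k)=(\tfrac12+o(1))k^2\ln d.\tag{C.4}$$

**The record.** A depth-first tour of the tree has length at most $2\sum_i\nu^ih_i=1/2$. Let $\bar X$ follow this tour at unit speed, resting once for time $1/(2n)$ at each selected site. Spend any remaining time moving back and forth at unit speed along an edge at the root.

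Observe $\bar X$ on the uniform grid, with $N$ a multiple of $4nb\nu^b$. All changes of velocity can then be placed at observation times.

**The cube.** On a gap traversed at unit speed, every completion equals $\bar X$. On a resting gap, a completion is an arbitrary loop with speed at most one. These loops can be chosen independently.

For a skew-symmetric matrix $\Omega$, Wirtinger's inequality gives on one resting gap
$$\Big|\sum_{i<j}\Omega_{ij}\int da_{ij}\Big|=\Big|\tfrac12\oint\langle y,\Omega\,dy\rangle\Big|\le\frac{\|\Omega\|}{4\pi N^2}.$$
Both extreme values are attained by circles in an invariant plane on which $\Omega$ attains its norm.

Each site has $N/(2n)$ resting gaps. Put $\alpha=1/(8\pi nN)$, and let $\Omega_u$ have entries $\langle P_u,v_{G_u,ij}\rangle$. Then $1\le\|\Omega_u\|\le d$.

In (C.3) with $P=P_u$, the contribution of site $u$ has extreme values $\pm\alpha\|\Omega_u\|$. These are attained independently for different $u$. The other sites contribute $O(n\beta\alpha)$, and the remainder is $O(\Pi N^{-2})$.

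Divide $P_u$ by a rational number between $\|\Omega_u\|$ and $(1+\beta)\|\Omega_u\|$, which preserves (C.2). Relative to $\alpha$, the total error is
$$O(n^{-3}+n\Pi/N).$$
Hence the record carries a cube of size $\alpha$ whenever $N\ge\Pi e^{Ck}$.

**The running time.** Choose $N$ as the least permitted multiple exceeding
$$(\Pi e^{C'k})^{2/(\gamma-2)},$$
with $C'$ sufficiently large. Since $\gamma\le4$, the cube condition holds. Moreover,
$$N^{-\gamma}\le N^{-2}\Pi^{-2}e^{-2C'k},$$
so Lemma C.3 applies. Equations (C.1) and (C.4) give
$$\sqrt{(\gamma-2)\ln d\,\ln N}=(1+o(1))\ln n.$$

The instances have hidden dimension $e^{O(k)}=N^{o(1)}$, and they are constructed in time $N^{O(1)}=\exp O(\ln^2n)$. An algorithm with the running time in the theorem would therefore solve Max-Cut in time $\exp(n^{1-\zeta+o(1)})$. This contradicts ETH. ∎

### C.5 Bounded acceleration

Under an acceleration bound, a resting driver hides too little area. We replace each rest by small oscillations and shrink the tree until the area hidden during travel is negligible.

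*Proof of Theorem 5.2.* It suffices to treat $d=2$, since further channels can be recorded as zero and ignored by the model.

**The record.** Give all edges the same length $h$, and let $\mathcal G$ contain $k+1$ equally spaced points on every edge, including its ends. Write $f_u(G)=\langle P_u,v_{G,12}\rangle$.

Along an edge, $f_u$ is a polynomial of degree at most $k$ in arclength. By Lemma C.2 and Lagrange interpolation, there is an integer $Q=e^{O(k)}$, independent of $h$, such that
$$|f_u|\le Q,\qquad|f_u'|\le Q/h\qquad\text{on every edge.}$$
Enlarge $Q$ so that it is a multiple of $2n$ and exceeds both $n^4$ and $|\mathcal G|$. Now set
$$h=Q^{-10},\qquad p=Q^{-6}.$$
Equation (C.2) gives $\Pi=e^{O(k^2)}$.

Let $\bar X$ tour the tree. It moves between adjacent sites in time $1/(4Q)$, along a cubic with zero end velocities. This travel takes time at most $1/2$ and has length at most $2Qh$.

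At each selected site, insert one interval $I_u$ of length $1/(2n)$. On it, the displacement from the site is
$$\tfrac14p^2\phi(t/p)\,e.$$
Here $t$ is measured from the start of $I_u$, the unit vector $e$ points along an incident edge, and $\phi$ is the periodic extension of $s^2(1-s)^2$ from $[0,1]$. Any remaining time is spent at the root.

The path $\bar X$ has speed and acceleration at most $1/2$. Observe it on a uniform grid with $4Q^6\mid N$ and $N\ge\Pi e^{Ck}$.

**The signature functionals.** For a completion $X=\bar X+y$, the function $y$ vanishes on the grid and satisfies $|\ddot y|\le3/2$. Thus $|y|\le N^{-2}$ and $|\dot y|\le N^{-1}$. Define
$$L_u(X)=\int_{I_u}(y^1d\bar X^2-y^2d\bar X^1),\qquad\alpha_0=\frac{p}{nN^2}.$$
The length of $\bar X$ on $I_u$ is $p/(64n)$, so $|L_u|\le\alpha_0$.

On $I_v$, the function $f_u(G_t)$ varies by at most $Qp^2/h=1/Q\le\beta$. It therefore equals $\mathbf 1_{u=v}+O(\beta)$ there. Formula (C.3) gives
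$$\begin{aligned}\langle P_u,\operatorname{Sig}(X)\rangle&=L_u(X)+O\big(n\beta\alpha_0+Q^2hN^{-2}+QN^{-3}+\Pi N^{-4}\big)\\&=L_u(X)+O(n^{-3}\alpha_0).\end{aligned}\tag{C.5}$$
The four error terms come from the oscillations, the travel, the part of $da_{12}$ that is quadratic in $y$, and the remainder in (C.3).

**The cube.** Let $\alpha$ be the maximum of $L_u$ over completions of the record restricted to $I_u$. These restricted records are congruent, so $\alpha$ does not depend on $u$. Reflection shows that the minimum is $-\alpha$.

We have $\alpha\asymp\alpha_0$. For the lower bound, take $y=\pm\frac14N^{-2}\phi(Nt)e^\perp$ on each gap, choosing the sign to make the integrand of $L_u$ nonnegative. This is possible because $\bar X$ reverses direction only at grid times. The resulting path is a completion. Since $\phi$ has positive mean and $Np$ is large, it gives $L_u\ge\alpha_0/C$.

It remains to combine the extreme values at different sites. Given signs $s_u$, choose deviations $y_u$ on $I_u$ that attain $s_u\alpha$. Choose smooth cutoffs $\chi_u$ supported in the interior of $I_u$ such that

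- $0\le\chi_u\le1-1/Q$;
- $\chi_u=1-1/Q$ outside the first and last periods of the oscillation;
- $|\dot\chi_u|\le C/p$ and $|\ddot\chi_u|\le C/p^2$.

Put $X=\bar X+\sum_u\chi_uy_u$. On $I_u$, its acceleration is at most
$$\tfrac12(1-\chi_u)+\chi_u+O\big((Np)^{-1}\big)\le1-\frac1{2Q}+O(Q^6/N)\le1.$$
Its speed is also less than one, so it is a completion. It satisfies
$$L_u(X)=s_u\alpha+O(\alpha/Q+p^2N^{-2}).$$
Together with (C.5), this shows that the record carries a cube of size $\alpha=N^{-2}e^{-O(k)}$.

**The running time.** Since $\gamma>4$, we can choose $N$ with $\ln N=O(k^2)=O(\ln^2n)$ so that all the preceding conditions hold and
$$N^{-\gamma}\le\alpha^2\Pi^{-2}e^{-Ck}.$$
For sufficiently small $c_\gamma$, we then have $\exp(c_\gamma\sqrt{\ln N})\le\sqrt n$. By Lemma C.3, an algorithm with the running time in the theorem would solve Max-Cut in time $\exp O(\sqrt n)$. This contradicts ETH. ∎

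## Appendix D. Proof of NP-Hardness Under Finite Smoothness

*Proof of Proposition 5.4.* We reduce from Max-Cut on simple graphs, which is NP-hard (Garey et al., 1976). Let the graph have $n$ vertices and edge set $E$.

Let $\bar X$ move along $e_1$ at unit speed, resting for time $1/(2n)$ at each point $ue_1/(2n)$, for $u=1,\dots,n$. Observe it on a uniform grid with $2n\mid N$ and $N\ge8n$.

Fix a rational piecewise-polynomial $C^s$ function $\psi$, supported in $[-1/2,1/2]$, with $\psi(x)=x$ on $[-1/4,1/4]$. Starting from zero, consider
$$dZ^0=dX^1,\qquad dZ^u=(2n)^{-s}\psi(2nZ^0-u)\,dX^2\quad(1\le u\le n),$$
with readout
$$g(z)=n^{-2}\sum_{\{u,v\}\in E}\sin^2(z^u-z^v).$$
The bumps have disjoint interiors of support. The fields and the readout therefore have $C_b^s$ norms bounded independently of $n$.

On moving gaps, every completion has $dX^2=0$. On resting gaps, it stays within $1/(8n)$ of the current site. Thus $Z_1^u$ is exactly $(2n)^{1-s}$ times the total signed area of the loops at site $u$.

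By the isoperimetric inequality, with circles attaining the intermediate and extreme areas, the vector $(Z_1^1,\dots,Z_1^n)$ ranges over exactly $[-\alpha,\alpha]^n$, where
$$\alpha=\frac{(2n)^{1-s}}{8\pi nN}.$$
The readout is convex on this cube, so
$$y_+=n^{-2}\sin^2(2\alpha)\operatorname{cut}.$$
Consecutive cut values are separated by at least $n^{-O(1)}N^{-2}$. Since $\gamma>2$, a choice $N=n^{O(1)}$ makes $N^{-\gamma}$ smaller than a quarter of this separation. One certification then determines the maximum cut. ∎
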